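# The Price of Order in Governed Robot Navigation: Travel Times of Motion Predictions under Non-overshooting Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, a robot steered by a reference governor slows down as its order $n$ increases. We ask how large this slowdown must be for each kind of motion prediction. The robot starts at rest in a fixed compact free space and can reach a goal ball with positive clearance. Its closed-loop roots are real and lie in a fixed compact negative interval, so its lag $\mu$ is of order $n$. We minimize travel time over governor signals and let $n\to\infty$.

The best prediction gives $\mu+O(\sqrt n)$, attained by a closed-form union of $n+1$ balls. The best convex prediction gives $\ell\mu+O(\sqrt n)$, where $\ell$ is the link distance to the goal, provided some minimum-link path has positive clearance. Keeping the Vandermonde simplex in the free space at all times takes $(2/\pi+o(1))\,\mu\ln n$, whatever the obstacles. If the simplex may leave the free space while the governor waits, linear time is possible, but the limiting motion is necessarily stop-and-go. Lyapunov ellipsoids give linear time for an energy function, and at least exponential time for the parameters simulated by İşleyen, van de Wouw and Arslan.

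## I. Introduction

A reference governor lets a high-order robot execute a first-order plan. In the framework of İşleyen, van de Wouw and Arslan [1], the robot chases a virtual point. This point may move only while a set containing the predicted robot motion is collision free. Their simulations of orders two to four show that Vandermonde simplexes give faster motion than Lyapunov ellipsoids, and that both slow down with the order. They attribute the slowdown to increasingly conservative prediction.

In this paper we separate the time lost by the controller from the time lost by the prediction. At high order, the controller costs one delay and convexity costs one more delay per turn. The Vandermonde simplex has a further cost, caused by quasi-analyticity.

### A. Motivation and Relevant Literature

Explicit reference governors regulate the speed of a reference by a safety margin [2]. For navigation, such margins have been built from total energy [3], directional ellipsoids [4] and Vandermonde simplexes [1], [5]. The slowdown with order is observed again, numerically, for time governors in [6]. Some governors keep the margin nonnegative at all times [7], whereas [1] lets the prediction meet obstacles while the governor waits. We treat both conventions. We know of no earlier result on the growth of the optimal governed travel time with the order for these predictions.

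Our tools are classical. Reading a chain of lags as a random delay goes back to Elmore [8]. The cascade simplex below is a version of the control polytope of a Gelfond–Bézier curve [9]. Link distance comes from computational geometry [10]. The logarithmic law is a finite-order relative of the Denjoy–Carleman theorem [11], [12], and its proof combines a Carleman weight with a pseudoanalytic extension [13].

### B. Contributions and Organization of the Paper

Section II defines the optimal travel time of a motion prediction for a robot starting at rest, with real roots in a fixed interval. Section III bounds this time for arbitrary and for convex predictions, and gives closed-form constructions. Section IV analyzes the two predictions of [1]. Section V concludes, and the Appendix contains the supporting proofs.

## II. The Price of Order: Problem Formulation

Let the free space $\mathcal F\subset\mathbb R^d$ be compact, with diameter $\Delta$. The robot starts at rest at $a$. Its goal is a closed ball $G=B(x^*,\rho)$ with $a\notin G$.

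The *link distance* $\ell$ is the least number of segments in a polygonal path in $\mathcal F$ from $a$ to $G$. Define $\ell^\circ\ge\ell$ in the same way using the interiors of $\mathcal F$ and $G$. We assume $\ell^\circ<\infty$. Saying that some minimum-link path has positive clearance means $\ell^\circ=\ell$.

Fix an interior path $\Gamma$ with vertices $p_0=a,\dots,p_{\ell^\circ}$ and length $L$. Fix $\delta>0$ such that the closed $\delta$-neighborhood of $\Gamma$ lies in $\mathcal F$ and $B(p_{\ell^\circ},\delta)\subseteq G$.

The robot position $x$ follows the governor position $y$ under the non-overshooting proportional higher-order derivative (PhD) control of [1]:

$$
x^{(n)}=-\sum_{i=0}^{n-1}\kappa_ix^{(i)}+\kappa_0y,
\qquad\text{equivalently}\qquad
\prod_{i=1}^n\Big(1+\tau_i\frac{d}{dt}\Big)x=y. \tag{1}
$$

The roots are $\lambda_i=-1/\tau_i$. They may change with $n\ge2$, subject to $0<\tau_-\le\tau_1\le\dots\le\tau_n\le\tau_+$ with $\tau_\pm$ fixed. Put

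$$
\mu_j=\sum_{i\le j}\tau_i,\qquad \nu_j^2=\sum_{i\le j}\tau_i^2,\qquad \mu=\mu_n=\Theta(n),\qquad \nu=\nu_n=\Theta(\sqrt n).
$$

All asymptotics are for $n\to\infty$. Implied constants may depend on the environment and on $\tau_\pm$.

The *frozen trajectory* $X_t(s)$, $s\ge0$, is the position the robot would have at time $t+s$ if the governor stayed at $y(t)$. A *motion prediction* $\mathcal M$ assigns to each robot state and governor position a closed set containing the frozen trajectory. We write $\mathcal M(t)$ for this set along a run.

**Definition 1** (*Admissible Runs*). A time $t\ge0$ is *certified* if $\mathcal M(t)\subseteq\mathcal F$. A bounded measurable signal $y$ is *admissible* if, for every $t\ge0$, there is a certified $t'\le t$ with $y$ constant on $[t',t]$. It is *alarm-free* if every time is certified.

The governor of [1] is

$$
\dot y=\kappa_g\min(\sigma,\|r(y)\|)\,\frac{r(y)}{\|r(y)\|},\qquad y(0)=a. \tag{2}
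$$

Here $r$ is a Lipschitz reference planner, and the safety level $\sigma$ is the distance from $\mathcal M(t)$ to $\partial\mathcal F$ (zero if $x\notin\mathcal F$). Each specific prediction in this paper is connected, depends continuously on the state, and equals $\{a\}$ initially. For such predictions the runs of (2) are admissible: take for $t'$ the supremum of the times up to $t$ at which $\sigma>0$.

**Definition 2** (*Optimal Travel Time*). The travel time of a run is the least time after which $x$ stays in $G$. Its infimum over admissible runs is $T(\mathcal M)$. Its infimum over alarm-free runs is $\overline T(\mathcal M)\ge T(\mathcal M)$.

Our question is how $T$ and $\overline T$ grow with $n$.

## III. The Price of Order: General Limits

### A. The Robot as a Delay Line

Define the *cascade points* by

$$
z_0=x,\qquad z_j=z_{j-1}+\tau_j\dot z_{j-1}\quad(1\le j\le n). \tag{3}
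$$

Then $z_n=y$, and the other $z_j$ are linear functions of the robot state.

Let $E_1,\dots,E_n$ be independent exponential variables with means $\tau_i$. Put $\xi_j=\sum_{i>j}E_i$ and $\xi=\xi_0$, so that $\xi$ has mean $\mu$ and variance $\nu^2$. Let $N(s)$ be the largest $j\le n$ with $E_1+\dots+E_j\le s$. Set $x=y=a$ at negative times.

**Lemma 1** (*Delay Representation*). Every run satisfies

$$
z_j(t)=\mathbb E\,y(t-\xi_j),\qquad X_t(s)=\mathbb E\,z_{N(s)}(t), \tag{4}
$$

$$
\|x^{(k)}\|\le(2/\tau_-)^k\max_{j\le k}\|z_j-q\|\qquad(q\in\mathbb R^d,\ 1\le k<n). \tag{5}
$$

In an admissible run, $x$ and $y$ stay in $\mathcal F$. Moreover, for $t\ge0$ and $0\le s<\mu$,

$$
\max\big(\|x(s)-a\|,\ \|x(t+s)-X_t(s)\|\big)\le\frac{\Delta\nu^2}{(\mu-s)^2}. \tag{6}
$$

*Proof.* See Appendix A. ∎

We also use a settling bound. Suppose $y$ takes values in $\mathcal F$ and has equalled $p$ for a time at least

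$$
t_\delta:=\mu+\nu\sqrt{\Delta/\delta}.
$$

By (4) and Chebyshev's inequality, every $z_j$ is then within $\Delta\,\mathbb P(\xi>t_\delta)\le\delta$ of $p$.

### B. Lower Bounds

**Proposition 1** (*One Delay per Link*). There is a constant $C$, depending only on $\mathcal F$, $a$ and $G$, such that $T(\mathcal M)\ge\mu-C\nu$ for every prediction. For every convex prediction,

$$
T(\mathcal M)\ge\ell\,(\mu-C\nu).
$$

*Proof.* Count a point as a path with no segments. Consider paths with fewer than $\ell$ segments that start within $\varepsilon$ of $a$, stay within $\varepsilon$ of $\mathcal F$, and end in $G$. If they existed for every $\varepsilon>0$, a limit of them would contradict the definition of $\ell$. Fix $0<\varepsilon<\operatorname{dist}(a,G)$ for which none exists.

Put $C=\sqrt{\Delta/\varepsilon}$ and $s=\mu-C\nu$, which we may assume positive. By (6), $\|x(s)-a\|\le\varepsilon$. Thus $x(s)\notin G$, which proves the first claim.

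Now let $\mathcal M$ be convex. In an admissible run, $X_t$ is a tail of $X_{t'}$ for some certified $t'$, so it lies in a convex subset of $\mathcal F$. By (6), the segment from $x(t)$ to $x(t+s)$ stays within $\varepsilon$ of $\mathcal F$. The path through $x(s),x(2s),\dots,x(\ell s)$ has $\ell-1$ segments, so $x(\ell s)\notin G$. ∎

### C. Closed-Form Predictions

Put $v_j=(z_j-z_{j-1})/\tau_j$ and $v=\max_{1\le j\le n}\|v_j\|$. Define the *cascade simplex* and the *cascade necklace* by

$$
\mathcal C=\operatorname{conv}(z_0,\dots,z_n),\qquad
\mathcal N=\bigcup_{j=0}^nB(z_j,\nu_jv).
$$

By (4), $\mathcal C$ is a motion prediction. The necklace can bend around obstacles.

**Proposition 2** (*Necklace Motion Prediction*). The necklace is a connected motion prediction. It shrinks while the governor is stationary, and its safety level is Lipschitz continuous.

*Proof.* Freeze $y$, and let $\bar v$ be the initial value of $v$. Since $\tau_j\dot v_j=v_{j+1}-v_j$ with $v_{n+1}=0$, we have $v\le\bar v$ thereafter.

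Let $q$ lie outside the initial necklace, and put $\psi_j=\|z_j-q\|^2-\nu_j^2\bar v^2$. All $\psi_j$ are initially positive, and $\psi_n$ is constant. By (3),

$$
\tau_j\dot\psi_{j-1}=\|z_j-q\|^2-\|z_{j-1}-q\|^2-\tau_j^2\|v_j\|^2\ \ge\ \psi_j-\psi_{j-1}.
$$

By downward induction on $j$, every $\psi_j$ stays positive. Hence $q$ lies outside all later necklaces. Each of these contains the robot position $z_0$, so the initial necklace contains the frozen trajectory.

The necklace is connected because its $j$th ball contains $z_{j-1}$. Its safety level is therefore the positive part of $\min_j(d_{\mathcal F}(z_j)-\nu_jv)$, where $d_{\mathcal F}$ is the distance to the complement of $\mathcal F$. This function is Lipschitz. ∎

The vectors $z_j-y$ and $v_j$ are linear in the state error, so $\mathcal N$ also meets the bounding-ball requirement of [1].

**Proposition 3** (*Travel Times of Cascade Predictions*). We have

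$$
\overline T(\mathcal N)\le t_\delta+2L\nu/\delta,\qquad \overline T(\mathcal C)\le\ell^\circ t_\delta+L.
$$

Suppose also that the orbit of a fixed planner $r$ from $a$ has positive clearance and converges to $x^*$. Then (2), with the necklace and a suitable gain $\kappa_g=\Theta(1/\nu)$, arrives by time $\mu+O(\sqrt n)$.

*Proof.* See Appendix B. ∎

Propositions 1 and 3 together give the first main result.

**Theorem 1** (*The Price of Convexity*). In the setting of Section II,

$$
\inf_{\mathcal M}T(\mathcal M)=\mu+O(\sqrt n),\qquad
\ell\mu-O(\sqrt n)\le\inf_{\mathcal M\text{ convex}}T(\mathcal M)\le\ell^\circ\mu+O(\sqrt n).
$$

The same holds for $\overline T$, and the upper bounds are achieved by $\mathcal N$ and $\mathcal C$. If $\ell^\circ=\ell$, the ratio of the best convex travel time to the best travel time tends to $\ell$.

## IV. The Price of Order: Vandermonde Simplexes and Lyapunov Ellipsoids

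### A. Alarm-Free Vandermonde Navigation

Let $e_{k,j}$ be the $k$th elementary symmetric polynomial of $\tau_1,\dots,\tau_j$. In this notation the Vandermonde simplex is

$$
\mathcal V=\operatorname{conv}\Big(\{y\}\cup\Big\{\sum_{k=0}^{i}e_{k,n-1}\,x^{(k)}:0\le i<n\Big\}\Big).
$$

It contains the frozen trajectory [5, Theorem 1].

Extending a $(k-1)$-element subset by one index gives

$$
(\mu_j-(k-1)\tau_+)\,e_{k-1,j}\le k\,e_{k,j}\le\mu_j\,e_{k-1,j}. \tag{7}
$$

Hence $k!\,e_{k,j}\le\mu^k$, and $k!\,e_{k,n-1}\ge(\mu-k\tau_+)^k$ whenever $k\tau_+<\mu$.

Consecutive partial sums in $\mathcal V$ differ by $e_{k,n-1}x^{(k)}$. At a certified time these differences have norm at most $\Delta$, so

$$
\|x^{(k)}\|\le\frac{\Delta\,k!}{(\mu-k\tau_+)^k}\qquad(1\le k<\mu/\tau_+). \tag{8}
$$

These resemble Cauchy estimates on a disk of radius $\mu$. An analytic function that is constant on a half-line is constant everywhere. The next result measures how long a function obeying only finitely many such estimates takes to start moving.

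**Proposition 4** (*Logarithmic Start-Up Delay*). We have $\overline T(\mathcal V)\ge(2/\pi-o(1))\,\mu\ln n$.

*Proof.* Fix $0<\eta<1$ and put

$$
h=(1-\eta)\mu,\qquad m=\Big\lfloor\frac{\eta\mu}{2\tau_+}\Big\rfloor,\qquad q=\frac{1-\eta}{1-\eta/2}<1.
$$

Take an alarm-free run and a unit vector $b$, and let $g(u)=\langle b,x(hu)-a\rangle$. Since $m\le n/2$, we have $g\in C^m(\mathbb R)$, and $g(u)=0$ for $u\le0$. By (8), $|g^{(k)}|\le\Delta\,k!\,q^k$ for $0\le k\le m$.

Extend $g$ to the strip $|\operatorname{Im}\zeta|\le1$ by

$$
\tilde g(u+is)=\sum_{k<m}g^{(k)}(u)\frac{(is)^k}{k!}.
$$

This extension vanishes for $u\le0$. Its $\bar\partial$-derivative telescopes, and we obtain

$$
|\tilde g|\le\frac{\Delta}{1-q},\qquad
|\bar\partial\tilde g|=\frac{|g^{(m)}(u)|\,|s|^{m-1}}{2\,(m-1)!}\le\Delta\,m\,q^m.
$$

Let $u_0=\frac2\pi(1-\eta)\ln n$, and define the entire function

$$
W(\zeta)=\exp\Big(\big(e^{-\pi(\zeta-u_0)/2}-1\big)\ln n-(\zeta-u_0)^2\Big),
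$$

so that $W(u_0)=1$. On the lines $s=\pm1$ the inner exponential is purely imaginary, which gives $|W|\le n^{-1}e^{1-(u-u_0)^2}$. On the part of the strip with $u\ge0$,

$$
|W|\le\exp(n^{1-\eta}\ln n)\,e^{1-(u-u_0)^2}.
$$

The Cauchy–Pompeiu formula, applied on rectangles that exhaust the strip, yields

$$
g(u_0)=\frac1{2\pi i}\int_{\partial(\text{strip})}\frac{\tilde g\,W}{\zeta-u_0}\,d\zeta-\frac1\pi\iint_{\text{strip}}\frac{W\,\bar\partial\tilde g}{\zeta-u_0}\,du\,ds.
$$

Hence, with an absolute constant $C$,

$$
|g(u_0)|\le C\Delta\Big(\frac1{n(1-q)}+m\,q^m\exp(n^{1-\eta}\ln n)\Big).
$$

Since $m=\Theta(n)$, this tends to zero, uniformly over runs and over $b$. For large $n$ the robot is therefore outside $G$ at time $hu_0=\frac2\pi(1-\eta)^2\mu\ln n$. Let $\eta\to0$. ∎

**Proposition 5** (*Optimal Start-Up*). We have $\overline T(\mathcal V)\le(2/\pi+o(1))\,\mu\ln n$, using smooth governor signals with $y(0)=a$.

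*Proof.* We design $x$ and obtain $y$ from (1). Fix $\eta>0$, and choose $\varepsilon>0$ with $3\varepsilon(1+1/\eta)\le\delta/2$.

Let $\gamma:\mathbb R\to\Gamma$ be Lipschitz, equal to $a$ on $(-\infty,0]$ and to $p_{\ell^\circ}$ on $[1,\infty)$. Convolve it with a narrow Gaussian to obtain an entire function $\tilde\gamma$ that is within $\delta/2$ of $\gamma$ on $\mathbb R$. On the strip $|\operatorname{Im}\zeta|\le1$, both $\tilde\gamma$ and $\tilde\gamma'$ are bounded, and $\tilde\gamma\to a$ uniformly as $\operatorname{Re}\zeta\to-\infty$. Choose $K$ so that $\|\tilde\gamma-a\|\le\varepsilon$ on the part of this strip with $\operatorname{Re}\zeta\le1-K$.

Put $h=(1+\eta)\mu$, $t_n=\frac{2h}\pi\ln(n+1)$ and $s_n=\mu\sqrt{\ln n}$. Define

$$
g(\zeta)=\tilde\gamma\Big(\frac{\zeta-t_n}{s_n}-K\Big),\qquad
\omega(\zeta)=\tanh^{n+1}\Big(\frac{\pi\zeta}{4h}\Big),\qquad
x=a+\omega\,(g-a).
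$$

Since $\omega$ has a zero of order $n+1$ at the origin, the robot starts at rest and $y(0)=a$.

For $|\operatorname{Im}w|\le\pi/4$ we have $\operatorname{Re}e^{2w}\ge0$. This implies $|\tanh w|\le1$ and $|1-\tanh w|\le2e^{-2\operatorname{Re}w}$. So on the strip $|\operatorname{Im}\zeta|\le h$,

$$
|1-\omega(\zeta)|\le2\min\big(1,\ e^{-\pi(\operatorname{Re}\zeta-t_n)/(2h)}\big).
$$

Consider $x-g=(\omega-1)(g-a)$ on this strip for large $n$. Where $\operatorname{Re}\zeta\le t_n+s_n$, its norm is at most $2\varepsilon$, by the choice of $K$. Elsewhere it is $o(1)$, since $s_n/h\to\infty$. Also, $g$ varies by $O(h/s_n)=o(1)$ on any disk of radius $h$ with real center. Thus, for large $n$,

$$
\|x(\zeta)-g(t)\|\le3\varepsilon\qquad(t\in\mathbb R,\ |\zeta-t|\le h).
$$

Cauchy's estimates now give $\sum_{k\ge1}\mu^k\|x^{(k)}(t)\|/k!\le3\varepsilon/\eta$. Recall that $e_{k,j}\le\mu^k/k!$. Every vertex of $\mathcal V(t)$, including $y=\sum_ke_{k,n}x^{(k)}$, is therefore within $\delta/2$ of $g(t)$.

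So $\mathcal V(t)$ lies in the $\delta$-ball about $\gamma((t-t_n)/s_n-K)$. The run is alarm-free, and it arrives by time $t_n+(K+1)s_n$. Let $\eta\to0$. ∎

### B. Vandermonde Navigation with Alarms

The Vandermonde simplex can grow while the governor waits. Admissible runs, including those of (2), may therefore violate (8) part of the time, and Proposition 4 does not apply to such runs. The certified times nevertheless constrain the shape of the motion. Put

$$
c=\frac{\tau_-}{11\,\tau_+}.
$$

**Lemma 2** (*Analytic Window*). Take admissible Vandermonde runs $x_n$ with $n\to\infty$, and certified times $t_n$. Along a subsequence, $u\mapsto x_n(t_n+\mu u)$ converges locally uniformly on $(-c,1)$ to a real-analytic function.

*Proof.* See Appendix C. ∎

**Proposition 6** (*Stop-and-Go Motion*). Every sequence of admissible Vandermonde runs with $n\to\infty$ has a subsequence and a set $J\subset[1,\infty)$ with the following properties:

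- Distinct points of $J$ are at least $1+c$ apart.
- Off $J$, the functions $u\mapsto x_n(\mu u)$ converge locally uniformly to a locally constant function.
- Consecutive values of the limit are joined by segments in $\mathcal F$.

*Proof.* Pass to a subsequence along which $x_n(\mu u)$ converges at every rational $u$. We may also assume that the sets of certified times, divided by $\mu$, converge in the Kuratowski sense to a closed set $S\subseteq[0,\infty)$. Note that $0\in S$.

Call $u$ *quiet* if $x_n(\mu\,\cdot)$ converges uniformly to a constant near $u$. Let $J$ be the closed set of points that are not quiet.

If $u-1\notin S$, then $y_n(\mu\,\cdot)$ is constant on a fixed neighborhood of $u-1$ for large $n$. Since $\xi/\mu\to1$ in probability, (4) and the convergence at the rationals show that $u$ is quiet. Thus $J\subseteq1+S$.

If $u\in J$, apply Lemma 2 to certified times with $t_n/\mu\to u-1$. The values at the rationals determine every subsequential limit. Hence $x_n(\mu\,\cdot)$ converges locally uniformly to an analytic function on $(u-1-c,\,u)$.

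Now suppose that $u'\in J$ and that the limit is constant immediately to the left of $u'$, as it is for $u'=\min J$. If some $u\in J$ lay in $(u',u'+1+c)$, its analytic window would contain $u'$. By the identity theorem $u'$ would be quiet, a contradiction. So the next point of $J$, if there is one, is at least $1+c$ later, and the limit is constant in between. Induction proves the first two claims.

Finally, every frozen trajectory lies in a convex subset of $\mathcal F$. For $u\in J$, apply (6) with $t=\mu(u-\frac14)$ and $s=\mu/2$. In the limit, the values on the two sides of $u$ are joined by a segment in $\mathcal F$. ∎

**Proposition 7** (*Travel Time with Alarms*). We have

$$
\big(\ell+c(\ell-1)-o(1)\big)\,\mu\le T(\mathcal V)\le O(n).
$$

*Proof.* See Appendix D. ∎

### C. Lyapunov Navigation

The Lyapunov prediction of [1] is the projection onto positions of a sublevel set of a quadratic function $V$. The function is fixed by a decay matrix $\mathbf D$ through $\dot V=-\|\mathbf D\cdot(\text{state error})\|^2$. We consider two choices, whose values along a run are

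$$
V_{\rm en}=\int_0^\infty\|X_t'(s)\|^2ds,\qquad
V_{\rm id}=\sum_{k<n}\int_0^\infty\big\|(X_t-y(t))^{(k)}(s)\big\|^2ds.
$$

For $V_{\rm en}$, the matrix $\mathbf D$ selects the velocity. When $n=2$, this function is proportional to the total energy used in [3]. For $V_{\rm id}$, the matrix $\mathbf D$ is the identity, as in [1]. Denote the corresponding predictions by $\mathcal E_{\rm en}$ and $\mathcal E_{\rm id}$. Both shrink while the governor waits, so $T=\overline T$ for them.

**Proposition 8** (*Dependence on the Decay Matrix*). We have $\overline T(\mathcal E_{\rm en})\le t_\delta+\sqrt2\,\mu L/\delta$. If the roots are equally spaced over $[-2,-1]$, as in [1], then $T(\mathcal E_{\rm id})\ge(4/e)^{n-o(n)}$.

*Proof.* See Appendix E. ∎

Combining Propositions 1, 4, 5, 7 and 8 gives the second main result.

**Theorem 2** (*The Price of Order for Vandermonde and Lyapunov Predictions*). In the setting of Section II,

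$$
\overline T(\mathcal V)=\Big(\frac2\pi+o(1)\Big)\mu\ln n,\qquad T(\mathcal V)=\Theta(n),\qquad \overline T(\mathcal E_{\rm en})=\Theta(n).
$$

In particular, $\overline T(\mathcal V)/\overline T(\mathcal E_{\rm en})\to\infty$. If $\ell=\ell^\circ\ge2$, then $\liminf T(\mathcal V)/T(\mathcal C)>1$ by Theorem 1, even though alarms are allowed. For roots equally spaced over $[-2,-1]$, the time $T(\mathcal E_{\rm id})$ grows at least exponentially.

## V. Conclusions

For real roots in a fixed interval, the unavoidable travel time at high order is asymptotically a single lag, and a union of $n+1$ balls attains it. Convexity multiplies this time by the link distance when $\ell=\ell^\circ$. The Vandermonde simplex forces either a logarithmic start-up factor, even in an empty room, or waiting periods in which it leaves the free space. The exponential slowdown of Lyapunov ellipsoids is removed by changing the decay matrix.

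These comparisons are asymptotic and do not conflict with the low-order simulations of [1]. They concern the controller (1), which has no feedforward terms. Apart from the feedback statement in Proposition 3, our upper bounds use planned governor signals. We have not determined the leading constant of $T(\mathcal V)$, or the growth rate of the Vandermonde travel time under the law (2) with a fixed gain.

## Appendix: Proofs

### A. Proof of Lemma 1

Solving (3) gives $z_{j-1}(t)=\mathbb E\,z_j(t-E_j)$, and iterating gives the first identity in (4). With $y$ frozen, (3) is the backward equation of the process that jumps from $j-1$ to $j$ at rate $1/\tau_j$. This gives the second identity. Inequality (5) follows by repeatedly differentiating $\dot z_{j-1}=(z_j-z_{j-1})/\tau_j$.

In an admissible run, $X_t$ lies in the closed set $\mathcal F$. It starts at $x(t)$ and tends to $y(t)$, so both points are in $\mathcal F$. Finally,

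$$
x(t+s)=\mathbb E\,y(t+s-\xi),\qquad X_t(s)=\mathbb E\,y\big(\min(t,\,t+s-\xi)\big).
$$

The two integrands agree when $\xi>s$, and on this event $y(s-\xi)=a$. Chebyshev's inequality gives $\mathbb P(\xi\le s)\le\nu^2/(\mu-s)^2$, which proves (6). ∎

### B. Proof of Proposition 3

Suppose $y(0)=a$ and $y$ is Lipschitz with $\|\dot y\|\le v_0$. By (4), we have $v\le v_0$ and $\|z_j(t)-y(t-\mathbb E\xi_j)\|\le v_0\nu$. The necklace is thus within $2v_0\nu$ of the governor's path. Following $\Gamma$ at speed $\delta/(2\nu)$ and then waiting for $t_\delta$ proves the first bound.

For the simplex, traverse each segment of $\Gamma$ at unit speed and wait for $t_\delta$ at its end. When a traversal begins, all cascade points are within $\delta$ of the segment's first endpoint. By (3), they remain in the convex $\delta$-neighborhood of the segment until the next traversal begins. This proves the second bound.

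For (2), let the reference orbit have clearance $\delta'>0$, and take $\kappa_g=\delta'/(4\nu\Delta)$. Since $\sigma\le\Delta$, the governor's speed is at most $\delta'/(4\nu)$. The first paragraph then gives $\sigma\ge\delta'/2$ throughout.

After a finite arc, the orbit stays in $B(x^*,\rho/2)$. On this arc $\|r\|$ is bounded away from zero, so the governor covers it in time $O(\nu)$. By (4) and Chebyshev's inequality, the robot stays in $G$ after a further time $\mu+O(\nu)$. ∎

### C. Proof of Lemma 2

Put $b_{k,n}=e_{k,n-1}x_n^{(k)}(t_n)$ for $k<n$. Then $b_{0,n}\in\mathcal F$, and $\|b_{k,n}\|\le\Delta$ for $k\ge1$. Pass to a subsequence along which $b_{k,n}\to b_k$ for every $k$. The function $\Phi(u)=\sum_kb_ku^k$ is analytic for $|u|<1$. It suffices to show that $x_n(t_n+\mu u_n)\to\Phi(u)$ whenever $u_n\to u\in(-c,1)$.

*Case $|u|<c$.* Let $m=\lfloor\mu/(2\tau_+)\rfloor$. Taylor's formula and (5) give

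$$
x_n(t_n+\mu u_n)=\sum_{k<m}\frac{\mu^k}{k!\,e_{k,n-1}}\,b_{k,n}u_n^k+R_n,\qquad
\|R_n\|\le\Delta\Big(\frac{2e\mu|u_n|}{\tau_-m}\Big)^m.
$$

The expression in parentheses tends to $4e\tau_+|u|/\tau_-<1$, so $R_n\to0$. By (7), the factor $\mu^k/(k!\,e_{k,n-1})$ is at most $2^k$ for $k<m$, and it tends to $1$ for fixed $k$. Since $2c<1$, dominated convergence applies.

*Case $0<u<1$.* Take any indices $j=j_n$ with $\mu_j/\mu\to u$. By (3),

$$
z_j(t_n)=\sum_{k\le j}\frac{e_{k,j}}{e_{k,n-1}}\,b_{k,n}.
$$

By (7), the coefficient of $b_{k,n}$ tends to $u^k$ for fixed $k$. Also by (7),

$$
e_{k,i}=e_{k,i-1}+\tau_ie_{k-1,i-1}\ge(1+k\tau_-/\mu)\,e_{k,i-1}.
$$

Since $k\tau_-/\mu\le1$ and $1+w\ge2^w$ on $[0,1]$, the coefficient is at most $2^{-k\tau_-(n-1-j)/\mu}$. Moreover, $\liminf(n-1-j)/\mu\ge(1-u)/\tau_+>0$. Dominated convergence gives $z_j(t_n)\to\Phi(u)$.

Every partial sum of the $E_i$ has variance at most $\nu^2=o(\mu^2)$. Hence $\mu_{N(\mu u_n)}/\mu\to u$ in probability. The cascade points are uniformly bounded, so (4) gives $X_{t_n}(\mu u_n)\to\Phi(u)$. The claim follows from (6). ∎

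### D. Proof of Proposition 7

Suppose that a sequence of admissible runs has travel times at most $\theta\mu$, where $\theta<1+(1+c)(\ell-1)$. Apply Proposition 6, and increase $\theta$ slightly if needed so that $\theta\notin J$. At most $\ell-1$ points of $J$ precede $\theta$. The values of the limit up to $\theta$ therefore form a path in $\mathcal F$ from $a$ to $G$ with fewer than $\ell$ segments. This contradiction proves the lower bound.

For the upper bound, let $y$ jump to $p_{i+1}$ at time $is$, for $0\le i<\ell^\circ$. Since $\mathbb E\,e^{\xi/(2\tau_+)}\le2^n$, at that time the points $z_0,\dots,z_{n-1}$ are within

$$
\varepsilon_n=\Delta\,2^ne^{-s/(2\tau_+)}
$$

of $p_i$. By (5), the vertices of $\mathcal V$ other than $y$ are within $(1+2\tau_+/\tau_-)^n\varepsilon_n$ of $p_i$. For $s=Cn$ with $C$ large, this is at most $\delta$. Every jump time is then certified, and the run arrives by time $\ell^\circ s$. ∎

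### E. Proof of Proposition 8

Let $\mathcal H\subset L^2(0,\infty)$ be the space of scalar solutions of (1) with $y=0$. Its Takenaka–Malmquist orthonormal basis $\phi_1,\dots,\phi_n$ [14] has Laplace transforms

$$
\frac{\sqrt{2|\lambda_j|}}{s-\lambda_j}\prod_{i<j}\frac{s+\lambda_i}{s-\lambda_i}.
$$

Thus $(\int\phi_j)^2=2\tau_j$ and $\phi_j(0)^2=2|\lambda_j|$. Differentiation is triangular in this basis, and

$$
\langle\phi_i',\phi_j\rangle+\langle\phi_i,\phi_j'\rangle=-\phi_i(0)\phi_j(0).
$$

So each matrix entry of differentiation is at most $\phi_i(0)\phi_j(0)$ in modulus. With $\Lambda=\sum_i|\lambda_i|$, every $f\in\mathcal H$ therefore satisfies

$$
\Big(\int_0^\infty f\Big)^2\le2\mu\|f\|_2^2,\qquad f(0)^2\le2\Lambda\|f\|_2^2,\qquad \|f'\|_2\le2\Lambda\|f\|_2. \tag{9}
$$

Both Lyapunov functions treat all coordinates alike. Each prediction is thus the ball $B(y,\sqrt{\beta V})$, where $\beta=\max_{0\ne f\in\mathcal H}f(0)^2/V(f)$.

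*Energy function.* Applying (9) to $f'$ gives $\beta\le2\mu$. If $y(0)=a$ and $y$ is $v_0$-Lipschitz, the formula for $X_t$ in Appendix A gives $\|X_t'(s)\|\le v_0\,\mathbb P(\xi>s)$. Hence $V_{\rm en}\le v_0^2\mu$, and the radius is at most $\sqrt2\,\mu v_0$. Follow $\Gamma$ at speed $\delta/(\sqrt2\mu)$ and then wait for $t_\delta$.

*Identity decay matrix.* Since $-1$ is a root, the choice $f(s)=e^{-s}$ gives $\beta\ge2/n$. Every admissible run therefore satisfies $V_{\rm id}\le n\Delta^2$ at all times. Apply (9) to the coordinates of $X_t^{(n-1)}$, using $\Lambda\le2n$. This gives

$$
\|X_t^{(n)}(0)\|+\|X_t^{(n+1)}(0)\|\le Cn^3\Delta
$$

with an absolute constant $C$.

Put $w=\sum_{i<n}\kappa_ix^{(i)}$. This function is locally absolutely continuous, and $w(0)=\kappa_0a$. By (1),

$$
\kappa_0y(t)=w(t)+X_t^{(n)}(0),\qquad \dot w(t)=-X_t^{(n+1)}(0)\quad\text{a.e.}
$$

Hence $\|y(t)-a\|\le Cn^3\Delta(1+t)/\kappa_0$, and by (4) the same bound holds for $\|x(t)-a\|$. It follows that

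$$
1+T(\mathcal E_{\rm id})\ge\frac{\kappa_0\operatorname{dist}(a,G)}{Cn^3\Delta}.
$$

Finally, $\kappa_0=\prod_i|\lambda_i|$, so $n^{-1}\ln\kappa_0\to\int_1^2\ln\lambda\,d\lambda=\ln(4/e)$. ∎
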